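\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Crouzeix--Greenbaum Bound on Norms of Functions
of a Matrix or Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $K$-spectral set bound
$K = c_2 + \sqrt{c_2^2 + c_1}$ of Crouzeix and Greenbaum, which is the main
theorem in [A.~Greenbaum and N.~Wellen, {\em Comparison of some bounds on norms
of functions of a matrix or operator}, 2023]. The region is the closure of a
bounded open set containing the spectrum, and its boundary is rectifiable with
finitely many components. The earlier proof combines an operator identity of
Ransford and Schwenninger with an analysis of the boundary values of a Cauchy
transform and a hypothesis on the density of rational functions. We keep the
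identity and replace the other two ingredients by an explicit approximation,
obtained from partial fractions. The density hypothesis is not needed, and
neither are the theorems of Mergelyan and Vitushkin that were used to verify it.
For the same regions we also show that one can take $K = 2c_2 + 1$.
\end{abstract}

\paragraph{Mathematical subject classifications:} 47A25; 47A30

\noindent{\bf Keywords:} spectral set, Cauchy transform, numerical range

\section{Introduction}
Consider a square matrix $A$, or more generally a bounded operator on a nonzero
complex Hilbert space, and a compact set $\Omega \subset \mathbb{C}$ that
contains its spectrum $\mathrm{Sp}(A)$. Write $\mathcal{R}$ for the rational
functions with no poles in $\Omega$, and $\| f \|_{\Omega}$ for the maximum of
$|f|$ on $\Omega$. One calls $\Omega$ a $K$-spectral set for $A$ when
\[
\| f(A) \| \leq K \| f \|_{\Omega} \quad \mbox{for all } f \in \mathcal{R} .
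\]
Crouzeix and Palencia \cite{CP} obtained $K = 1 + \sqrt{2}$ for the closure of
the numerical range, and Ransford and Schwenninger \cite{RS} reduced the
operator-theoretic part of their argument to one identity. That identity was
applied to other regions in \cite{CGL} and \cite{CG}. The general result of
\cite{CG} is the value $K = c_2 + \sqrt{c_2^2 + c_1}$, where $c_1$ bounds the
Cauchy transform $g$ of $\bar{f}$ and $2c_2$ bounds $f(A) + g(A)^{*}$. This is
Theorem 1 of Greenbaum and Wellen \cite{GW}, who apply it to a variety of
regions and compare it with the integral of the resolvent norm.

The identity of \cite{RS} takes only a few lines to use, provided that $g$ is a
uniform limit of functions in $\mathcal{R}$. Most of the work lies in this
proviso. In \cite{CG} it is handled by first proving that $g$ extends
continuously to $\partial \Omega$, and then {\em assuming} that every function
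continuous on $\Omega$ and holomorphic inside is such a limit. The assumption is
checked for particular regions by the theorems of Mergelyan and Vitushkin.

Here we write the approximations down. The function $\bar{f}$ is a superposition
of simple poles $1/(\zeta - w)$. The Cauchy transform deletes the poles inside
$\Omega$ and keeps those outside. Thus $g$ is a superposition of poles outside
$\Omega$, and Riemann sums give the required rational functions. This proves the
theorem as it is stated in \cite{GW}, with no density assumption.

Several related results are known. Schwenninger and de Vries \cite{SdV} derive
a refinement of the bound for smooth regions when an extremal function and
vector exist. Jin \cite{Jin} and Lorist and Schwenninger \cite{LS} have shown
that $K = 2$ for the numerical range. The method of \cite{LS} gives $K = 2$ in
an abstract setting corresponding to $c_2 = 1$ \cite{BOV}. It also improves the
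constants for the numerical range with disks removed, starting from a pointwise
lower bound on the double layer kernel \cite{CG2}. These arguments rest on
positivity and do not state a bound for a general value of $c_2$. We use none
of these results.

Section \ref{statement} fixes the notation and states the theorem, and section
\ref{proof} proves it. Section \ref{extensions} contains extensions, including
the value $K = 2c_2 + 1$. Section \ref{rankone}, which is independent of the
others, gives a short proof of the theorem on rank one matrices in \cite{GW}.
Section \ref{summary} compares our argument with the earlier one.

\section{The Result from \cite{CG} and \cite{GW}} \label{statement}

\subsection{Notation} \label{notation}
Throughout, $\Omega$ is compact and is the closure of its interior
$\Omega^{\circ}$, and $\mathrm{Sp}(A) \subset \Omega^{\circ}$. These conditions
are explicit in \cite{CG} and implicit in the Cauchy integrals of \cite{GW}. As
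in both papers, $\partial \Omega$ is rectifiable, has finitely many components,
and is positively oriented. We use only that it has finite length, hence zero
area, and that
\begin{equation}
\frac{1}{2 \pi i} \int_{\partial \Omega} \frac{d \zeta}{\zeta - w} =
\begin{cases} 1 , & w \in \Omega^{\circ} , \\ 0 , & w \notin \Omega . \end{cases}
\label{winding}
\end{equation}

For $h$ holomorphic in $\Omega^{\circ}$, the operator $h(A)$ is
$\frac{1}{2 \pi i} \int_{\Gamma} h(z) (zI - A)^{-1}\,dz$, where $\Gamma$ is a
fixed contour surrounding $\mathrm{Sp}(A)$ in $\Omega^{\circ}$. This agrees with
the usual meaning of $h(A)$ for rational $h$ \cite[Chapter 10]{RudinFA}, and
there is a constant $M$, independent of $h$, with
\begin{equation}
\| h(A) \| \leq M \sup_{\Omega^{\circ}} |h| . \label{crude}
\end{equation}

For $f \in \mathcal{R}$, the Cauchy transform of $\bar{f}$ is
\begin{equation}
g(z) := \frac{1}{2 \pi i} \int_{\partial \Omega}
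\frac{\overline{f( \zeta )}}{\zeta - z}\,d \zeta , \qquad z \in \Omega^{\circ} .
\label{gdef}
\end{equation}
Interchanging the integrals over $\Gamma$ and $\partial \Omega$ gives
\begin{equation}
g(A) = \frac{1}{2 \pi i} \int_{\partial \Omega}
\overline{f( \zeta )}\,( \zeta I - A )^{-1}\,d \zeta , \label{gA}
\end{equation}
which is the definition of $g(A)$ in \cite{GW}. The double layer transform of
$f$ is $S(f,A) := f(A) + g(A)^{*}$.

\subsection{Main Result}
With the suprema taken over all $f \in \mathcal{R}$ satisfying
$\| f \|_{\Omega} \leq 1$, put
\[
c_1 := \sup_f\, \sup_{\Omega^{\circ}} |g| , \qquad
c_2 := \frac{1}{2} \sup_f \| S(f,A) \| .
\]
In \cite{GW}, $c_1$ is defined through the maximum over $\Omega$ of the
continuous extension of $|g|$, which gives the same number.

\begin{theorem}[{\cite[Theorem 2]{CG}, \cite[Theorem 1]{GW}}]
\label{thm:main}
Let $A$ and $\Omega$ be as in section \ref{notation}. Then
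$\| f(A) \| \leq K \| f \|_{\Omega}$ for all $f \in \mathcal{R}$, with
\[
K = c_2 + \sqrt{c_2^2 + c_1} .
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}} \label{proof}
Let $m$ denote area measure. We need two facts from calculus. The first is the
Cauchy--Pompeiu formula \cite[Lemma 20.3]{RudinRC}: if
$F : \mathbb{C} \rightarrow \mathbb{C}$ is $C^1$ with compact support, and
$\bar{\partial} = \frac{1}{2} ( \partial_x + i \partial_y )$, then
\begin{equation}
F( \zeta ) = \frac{1}{\pi} \int_{\mathbb{C}}
\frac{\bar{\partial} F(w)}{\zeta - w}\,dm(w) . \label{pompeiu}
\end{equation}
(With $w = \zeta + r e^{i \theta}$, the right side is
$- \frac{1}{2 \pi} \iint ( \partial_r F + \frac{i}{r} \partial_{\theta} F )\,
d \theta\,dr$, and the two terms contribute $F( \zeta )$ and $0$.) The second is
that, for every $z \in \mathbb{C}$ and every set $X$ of finite area,
\begin{equation}
\int_X \frac{dm(w)}{|z - w|} \leq ( 2 \pi + 1 ) \sqrt{m(X)} , \label{area}
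\end{equation}
as one sees by splitting the integral at $|z - w| = \sqrt{m(X)}$.

\begin{lemma} \label{lem:approx}
For each $f \in \mathcal{R}$ there are $g_n \in \mathcal{R}$ that converge to
$g$ uniformly on $\Omega^{\circ}$.
\end{lemma}

\begin{proof}
Let $F$ be $\bar{f}$ times a smooth, compactly supported function that equals
$1$ on $\Omega$ and vanishes near the poles of $f$. For $z \in \Omega^{\circ}$
and $w \neq z$, partial fractions and (\ref{winding}) give
\[
\frac{1}{2 \pi i} \int_{\partial \Omega}
\frac{d \zeta}{( \zeta - w )( \zeta - z )} =
\begin{cases} 0 , & w \in \Omega^{\circ} , \\
1/(z - w) , & w \notin \Omega . \end{cases}
\]
Substitute (\ref{pompeiu}) for $\overline{f( \zeta )}$ in (\ref{gdef}). The
double integral converges absolutely by (\ref{area}), so we may integrate in
$\zeta$ first. Since $m( \partial \Omega ) = 0$, the result is
\begin{equation}
g(z) = \frac{1}{\pi} \int_{\mathbb{C} \setminus \Omega}
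\frac{\bar{\partial} F(w)}{z - w}\,dm(w) , \qquad z \in \Omega^{\circ} .
\label{outside}
\end{equation}
As $\delta \downarrow 0$, the bounded sets
$\{ w : 0 < \mathrm{dist}(w, \Omega ) < \delta \}$ decrease to the empty set. By
(\ref{area}), their contribution to (\ref{outside}) tends to $0$ uniformly in
$z$. On the remaining compact set
$\{ w \in \mathrm{supp}\,F : \mathrm{dist}(w, \Omega ) \geq \delta \}$, the
integrand is uniformly continuous in $(z,w)$ for $z \in \Omega$. Its Riemann
sums $\sum_j a_j / (z - w_j )$ therefore converge uniformly on $\Omega$, and
they belong to $\mathcal{R}$.
\end{proof}

The remaining step is the argument of \cite{RS}, written with a third power in
place of a fourth.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\kappa$ be the supremum of $\| f(A) \|$ over $f \in \mathcal{R}$ with
$\| f \|_{\Omega} \leq 1$. Then $1 \leq \kappa \leq M$. For such an $f$, put
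$T = f(A)$, $G = g(A)$, and $S = T + G^{*}$. By Lemma \ref{lem:approx} and
(\ref{crude}),
\[
\| TGT \| = \lim_{n} \| ( f^2 g_n )(A) \| \leq
\kappa \lim_{n} \| g_n \|_{\Omega} \leq c_1 \kappa .
\]
Since $( T T^{*} T )^{*} ( T T^{*} T ) = ( T^{*} T )^3$, it follows that
\[
\| T \|^3 = \| T T^{*} T \| = \| T S^{*} T - TGT \| \leq
2 c_2 \kappa^2 + c_1 \kappa .
\]
The supremum over $f$ gives $\kappa^2 \leq 2 c_2 \kappa + c_1$, and hence
$\kappa \leq c_2 + \sqrt{c_2^2 + c_1}$.
\end{proof}

\section{Some Extensions} \label{extensions}

\subsection{A Value of $K$ That Does Not Involve $c_1$}
A slightly different identity gives a bound for which even Lemma
\ref{lem:approx} is unnecessary. The idea of using commutativity and powers of
$f$ in place of a bound on $|g|$ comes from \cite{LS}. We do not know of an
earlier statement of the bound itself.

\begin{theorem} \label{thm:noc1}
Let $A$ and $\Omega$ be as in section \ref{notation}. Then $\Omega$ is a
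$( 2 c_2 + 1 )$-spectral set for $A$.
\end{theorem}

\begin{proof}
Take $\kappa$, $T$, $G$, and $S$ as above. By (\ref{gA}), $G$ commutes with $T$,
so $T T^{*} - T^{*} T = T S^{*} - S^{*} T$. Multiply by $T^{*}$ on the left and
by $T$ on the right to get
\[
( T^{*} T )^2 = ( T^2 )^{*} T^2 + T^{*} T S^{*} T - T^{*} S^{*} T^2 .
\]
Both $T$ and $T^2 = ( f^2 )(A)$ have norm at most $\kappa$. Taking norms, and
then the supremum over $f$, we find
$\kappa^4 \leq \kappa^2 + 2 c_2 ( \kappa^3 + \kappa^2 )$. Thus
$\kappa^2 - 1 \leq 2 c_2 ( \kappa + 1 )$, and $\kappa \leq 2 c_2 + 1$.
\end{proof}

Together, Theorems \ref{thm:main} and \ref{thm:noc1} allow one to take
\begin{equation}
K = c_2 + \sqrt{c_2^2 + \min \{ c_1 ,\, 2 c_2 + 1 \}} . \label{combined}
\end{equation}
For a complicated region such as a pseudospectrum, $c_1$ is estimated in
\cite{GW} by a numerical search over the boundary. Theorem \ref{thm:noc1} shows
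that this search can be omitted at the cost of adding at most $1$ to $K$.

\subsection{Adding a Multiple of the Identity}
The statement in \cite{CG} also allows a scalar correction. Suppose that for
each $f \in \mathcal{R}$ with $\| f \|_{\Omega} \leq 1$ there is a number
$\gamma = \gamma (f)$ with $| \gamma | \leq \hat{\gamma}$ and
$\| S(f,A) + \gamma I \| \leq 2 \tilde{c}_2$. Replace $g$, $g_n$, and $S$ by
$g + \bar{\gamma}$, $g_n + \bar{\gamma}$, and $S + \gamma I$ in the proofs of
Theorems \ref{thm:main} and \ref{thm:noc1}. This gives (\ref{combined}) with
$c_1 + \hat{\gamma}$ and $\tilde{c}_2$ in place of $c_1$ and $c_2$, which
includes the bound of \cite[Theorem 2]{CG}.

\section{Rank One Matrices} \label{rankone}
To explain the behavior of their bounds near an ill-conditioned eigenvalue,
Greenbaum and Wellen prove a result about rank one matrices
\cite[Theorem 4]{GW}, using an orthogonalization and an expansion in $y^{*} x$.
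A symmetric choice of coordinates gives that result with an exact error term.

\begin{theorem}
Let $x, y \in \mathbb{C}^n$, $n \geq 2$, be unit vectors, and let $a = y^{*} x$.
Then $x y^{*}$ is unitarily similar to $(J + E) \oplus 0_{n-2}$, where
\[
J = \begin{bmatrix} a/2 & 1 \\ 0 & a/2 \end{bmatrix} , \qquad
\| E \| = \frac{1 - \sqrt{1 - |a|^2}}{2} \leq \frac{|a|^2}{2} .
\]
The matrix $J$ has numerical range $\{ z : |z - a/2| \leq 1/2 \}$ and norm
$\frac{1}{2} ( 1 + \sqrt{1 + |a|^2} )$.
\end{theorem}

\begin{proof}
Choose $\alpha > 0$ with $\alpha^2 = \frac{1}{2} ( 1 + \sqrt{1 - |a|^2} )$ and
put $\beta = a / ( 2 \alpha )$, so that $\alpha^2 + | \beta |^2 = 1$. The unit
vectors $u = ( \alpha , \beta , 0 , \ldots , 0 )^T$ and
$v = ( \bar{\beta} , \alpha , 0 , \ldots , 0 )^T$ satisfy $v^{*} u = a$. The
pairs $x,y$ and $u,v$ thus have the same Gram matrix, so a unitary matrix takes
one to the other. The only nonzero block of $u v^{*}$ is
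\[
\begin{bmatrix} \alpha \beta & \alpha^2 \\ \beta^2 & \alpha \beta \end{bmatrix}
= J + E , \qquad
E = \begin{bmatrix} 0 & - | \beta |^2 \\ \beta^2 & 0 \end{bmatrix} ,
\]
and $\| E \| = | \beta |^2 = 1 - \alpha^2$. For a unit vector
$q \in \mathbb{C}^2$ we have $q^{*} J q = a/2 + \bar{q}_1 q_2$, and these values
fill the stated disk. The singular values of $J$ have product $|a|^2 / 4$ and
sum of squares $1 + |a|^2 / 2$. Their difference is therefore $1$ and their sum
is $\sqrt{1 + |a|^2}$.
\end{proof}

\section{Summary and Concluding Remarks} \label{summary}
The proof of Theorem \ref{thm:main} in \cite{CG} has four steps:
\begin{enumerate}
\item Define $g$ on $\partial \Omega$ by a double layer integral, and prove
continuity along the boundary from a Lipschitz estimate for $f$.
\item Prove continuity from the interior, by comparing the kernel at an interior
point with the kernel at a nearest boundary point.
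\item Pass from continuity to rational approximation by the density hypothesis,
verified by Mergelyan's theorem when the complement is connected and by
Vitushkin's results when the inner boundary curves are smooth.
\item Apply the identity of \cite{RS}.
\end{enumerate}
We have kept step 4 and claim no novelty for it. The simplification is that
Lemma \ref{lem:approx} replaces steps 1--3. The Cauchy integral (\ref{gdef}) is
never evaluated on the boundary, the double layer kernel does not appear, and no
approximation theorem is quoted. The continuous extension of $g$ comes out as a
by-product, since the $g_n$ converge uniformly on $\Omega$. The kernel remains
useful for the separate task of estimating $c_1$ and $c_2$ in examples.

The tools in Lemma \ref{lem:approx} are classical. Discretizing the
Cauchy--Pompeiu integral is a standard device in rational approximation, as in
the Hartogs--Rosenthal theorem \cite[Chapter II]{Gamelin}, and the same formula
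is used to study Cauchy transforms on smooth domains in
\cite[Chapters 2 and 3]{Bell}. They suffice here because only one explicit
function has to be approximated for each $f$, and (\ref{outside}) places all of
its poles outside $\Omega$.

\end{document}
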